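\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
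\DeclareMathOperator{\col}{Col}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{At low noise, training the biases recovers\\ the dense and sparse model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse coding networks trained to denoise, with one free bias per atom, have been observed to split their atoms into a dense group, a sparse group and an unused group. We prove that optimality forces this splitting in a random model at low noise. The signals are $\A\x+\B\bu$. The vector $\x$ has a density, and $\col(\A)$ is orthogonal to a possibly overcomplete dictionary $\B$ with $n$ atoms and coherence $\mu$. The vector $\bu$ has random signs, i.i.d.\ atomless magnitudes, and a uniformly random support of binomial size at most $k$, where $k(\mu+1/n)\log^2 n$ is below a constant. We show that (i) among \emph{all} convex penalties, the low-noise denoising risk is minimized by the one that leaves $\col(\A)$ free and puts a weighted $\ell_1$ norm on the atoms of $\B$, and this minimizer is essentially unique; (ii) in every optimal network of any width, with its encoder run to convergence, the zero-bias atoms span exactly $\col(\A)$, every atom of $\B$ appears exactly modulo $\col(\A)$, and all other units are inactive or redundant; (iii) nearly optimal denoisers at small positive noise are close to this optimum, uniformly in the width; and (iv) orthogonality cannot be dropped when all biases are free, whereas an explicit dense part restores exact recovery for nearly orthogonal dictionaries.
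\end{abstract}

\section{Introduction}

The dense and sparse coding model of Tasissa, Theodosis, Tolooshams and Ba \cite{tasissa} writes a signal as $\A\x+\B\bu$, with $\bu$ sparse and $\x$ unrestricted. Their theory treats known dictionaries. Their experiments suggest something stronger. They train a plain sparse coding network \cite{simon} to denoise images and let every filter learn its own bias. The biases separate into three groups. Small biases give dense feature maps, intermediate biases give sparse ones, and large biases switch their filters off. They conclude that training the biases implicitly learns the model $\A\x+\B\bu$.

There is no obvious reason for this to be a theorem. The training loss is the mean squared error. It contains no reward for sparsity and no information about the number of atoms. Moreover, a wide network can imitate any norm, since the unit ball of its dual penalty is an arbitrary symmetric polytope. Showing that training selects $\A$ and $\B$ therefore means showing that no other norm denoises as well. This is a version of a basic question in sparse recovery: is the $\ell_1$ norm the best convex regularizer \cite{tvg}?

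We answer both questions for incoherent overcomplete dictionaries and random sparse codes, in the low-noise limit. When $\A$ and $\B$ are orthogonal to each other, as for filters in complementary frequency bands, the dense and sparse penalty is the exact minimizer of the risk over all convex functions. The optimality is strict enough to determine the dense subspace, the number of atoms, the atoms and the biases.

\subsection{Organization of paper}
\textbf{Section~\ref{sec:related}} reviews earlier work and lists our results. \textbf{Section~\ref{sec:background}} defines the networks and the risk. \textbf{Section~\ref{sec:theory}} contains the theorems and their proofs. \textbf{Section~\ref{sec:conclusion}} records what remains open.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\col(\A)$ for the column space, and $\bP$ for the orthogonal projection onto $\col(\A)^\perp$. For a closed convex set $K$, $\Pi_K$ is the nearest point map and $R_K(\s)=\sup_{\bv\in K}\ip{\bv}{\s}$ is the support function. A \emph{penalty} is a proper, lower semicontinuous convex function $R:\real^m\to(-\infty,\infty]$, and $\partial R$ is its subdifferential. The distance to the empty set is $\infty$. The vector $\g$ is standard Gaussian in $\real^m$. The constants $C$ and those in $O(\cdot)$ depend only on the parameter $q$ of Section~\ref{sec:model}.

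\section{Related work}\label{sec:related}

\subsection{Dictionary learning and sparse autoencoders}
Recovery guarantees for dictionary learning build sparsity into the objective or the algorithm. Examples are local minimum results for $\ell_1$ objectives \cite{gjb,wwy}, clustering algorithms for incoherent overcomplete dictionaries \cite{agm}, and local convergence of unrolled networks \cite{tb}. Recent work on sparse autoencoders derives optimality conditions for the $\ell_1$-penalized reconstruction loss, including its wide limit \cite{dorrell}, and recovery principles for codes with bounded support size \cite{pkg}. Dense units also appear in sparse autoencoders for language models \cite{sun}. In our setting the biases are optimized and may all be zero, so any sparsity has to come from the denoising task.

\subsection{Supervised learning of regularizers}
Training a dictionary through the output of a sparse coder goes back to \cite{lista,mbp}. Supervised denoising has been used to learn $\ell_1$ regularizers in \cite{mccann,ghanem}, and the experiments of \cite{ghanem} recover the total variation operator. The statistical side of such bilevel problems is studied in \cite{alberti}. We know of no earlier theorem that identifies their global minimizers at arbitrary width with free biases.

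\subsection{Optimal convex regularizers}
Atomic norms are a standard choice of convex penalty \cite{crpw}. Traonmilin, Vaiter and Gribonval \cite{tvg,tgv} prove that the $\ell_1$ norm is optimal for criteria based on the restricted isometry property, and \cite{tvg} asks about criteria based on Gaussian geometry. Leong, O'Reilly, Soh and Chandrasekaran \cite{leong} find optimal regularizers for a data distribution under a different criterion, the expected value of a volume-normalized gauge. Asymptotic limits for convex penalties in regression with random designs are obtained in \cite{cm,tyr}. Our criterion is the average over signals of the sharp denoising risk of Oymak and Hassibi \cite{oh}. We minimize it exactly, in finite dimension, for a dictionary that need not have any symmetry.

\subsection{Contribution}
All results are for the model (M1)--(M4) of Section~\ref{sec:model} and concern the population risk.
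\begin{itemize}[leftmargin=*]
\item Theorem~\ref{thm:main} finds all minimizers of the low-noise risk over all convex penalties.
\item Theorem~\ref{thm:groups} describes all optimal networks. Their units form the three groups observed in \cite{tasissa}, and they contain the true dictionaries.
\item Theorem~\ref{thm:noise} treats small positive noise, uniformly in the width. Its conclusion about individual sparse atoms needs a fixed width and bounded codes.
\item Theorem~\ref{thm:leak} separates free biases from an explicit dense part when $\A^T\B$ is small but nonzero.
\end{itemize}
The main step is a dual certificate that works against every convex function at once. It combines cyclic monotonicity of subgradients \cite{rock} with the coupling solution of a Poisson equation, as used by Chatterjee \cite{chatterjee}. The compactness argument for positive noise is in the style of Attouch \cite{attouch}.

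\section{Technical background}\label{sec:background}

\subsection{Proximal denoising}
Let $\s$ be a random signal independent of $\g$, and let $\y=\s+\sigma\g$. A penalty $R$ defines the denoiser
$\prox_{\sigma R}(\y)=\argmin_{\bp}\frac12\|\y-\bp\|^2+\sigma R(\bp)$. Its normalized risk and its \emph{low-noise risk} are
\[
L_\sigma(R)=\sigma^{-2}\,\E\|\prox_{\sigma R}(\y)-\s\|^2,
\qquad
L_0(R)=\E\,\dist^2(\g,\partial R(\s)).
\]
Define the residual by $\bv_{R,\sigma}=(\y-\prox_{\sigma R}(\y))/\sigma$ for $\sigma>0$, and by $\bv_{R,0}=\Pi_{\partial R(\s)}(\g)$ when $L_0(R)<\infty$. In both cases
\begin{equation}\label{eq:residual}
L_\sigma(R)=\E\|\g-\bv_{R,\sigma}\|^2,
\qquad
\bv_{R,\sigma}\in\partial R\big(\s+\sigma(\g-\bv_{R,\sigma})\big).
\end{equation}
As in \cite{oh},
\begin{equation}\label{eq:sup}
L_0(R)=\lim_{\sigma\to0}L_\sigma(R)=\sup_{\sigma>0}L_\sigma(R).
\end{equation}
Indeed, the proximal map is 1-Lipschitz and sends $\s+\sigma\bv$ to $\s$ for every $\bv\in\partial R(\s)$, so $L_\sigma\le L_0$. The reverse inequality in the limit follows from \eqref{eq:residual}, the closed graph of $\partial R$ and Fatou's lemma. Thus minimizing $L_0$ is also the same as training for the worst noise level.

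\subsection{Sparse coding networks}
A \emph{network} of width $N$ has unit atoms $\D=[\bd_1\cdots\bd_N]$ and biases $\sigma\theta_1,\dots,\sigma\theta_N\ge0$. Its encoder is iterative soft thresholding run to convergence. It returns a code
\begin{equation}\label{eq:network}
\bc\in\argmin_{\bc'}\ \tfrac12\|\y-\D\bc'\|^2+\sigma\sum_{l}\theta_l|c'_l|,
\end{equation}
and the output is $\D\bc$. Put
\[
K=K(\D,\theta)=\{\bv:\ |\ip{\bd_l}{\bv}|\le\theta_l\ \text{for all } l\}.
\]
By duality, $R_K(\s)=\min\{\sum_l\theta_l|c_l|:\D\bc=\s\}$, and the output is $\prox_{\sigma R_K}(\y)=\y-\sigma\Pi_K(\y/\sigma)$. The residual $\bv$ lies in $K$, and $c_l\neq0$ implies $\ip{\bd_l}{\bv}=\theta_l\sgn(c_l)$. Every symmetric polytope arises from some network. The dense and sparse autoencoder of \cite{tasissa}, with its non-informative prior on the dense part, is the case in which some biases are fixed at zero.

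\subsection{Facts from convex analysis}
We use three standard results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A map is the proximal map of a penalty if and only if it is 1-Lipschitz and is the gradient of a convex function \cite{moreau}. Hence locally uniform limits of proximal maps are proximal maps.
\item If a convex program has a finite value for all right-hand sides near a given one, then the subgradients of the value there are the negatives of its Lagrange multipliers \cite[Section 29]{rock}.
\item Let $\varphi(\lambda,\omega)$ be convex in $\lambda$ and integrable in $\omega$ for $\lambda$ in an open convex set. Then each subgradient of $\E\varphi$ in that set is the expectation of a measurable selection of $\partial_\lambda\varphi$ \cite{bertsekas}.
\end{enumerate}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{The model and the candidate penalty}\label{sec:model}
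The signal is $\s=\A\x+\B\bu$, where $\x$, $\bu$ and $\g$ are independent. Fix $q\in(0,1)$ and an integer $k\ge1$.
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item $\A\in\real^{m\times p}$ has full column rank, with $p=0$ allowed. The columns $\bb_1,\dots,\bb_n$ of $\B$ are unit vectors that span $\col(\A)^\perp$. Their coherence is $\mu=\max_{i\ne j}|\ip{\bb_i}{\bb_j}|$.
\item $\x$ has a density on $\real^p$.
\item The support size of $\bu$ is $\mathrm{Binomial}(k,q)$, and the support is uniform given its size. The nonzero entries have independent uniform signs and independent magnitudes with a common atomless law on $(0,\infty)$.
\item $n\ge2$ and $\eps:=k(\mu+1/n)\log^2n\le c_q$, for a sufficiently small constant $c_q>0$.
\end{enumerate}
No moment conditions are needed. For random atoms in dimension $d=m-p$ and $n$ polynomial in $d$, (M4) allows $k$ of order $\sqrt d/\log^{5/2}n$.

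For weights $\lambda_1,\dots,\lambda_n>0$, to be chosen below, define
\begin{equation}\label{eq:star}
K_*=\{\bv\in\col(\A)^\perp:|\ip{\bb_j}{\bv}|\le\lambda_j\ \forall j\},\qquad
R_*(\s)=R_{K_*}(\s)=\min_{\s=\A\x+\B\bu}\sum_j\lambda_j|u_j|.
\end{equation}
This is the dense and sparse penalty. It is realized by a network of width $p+n$.

\medskip\noindent\textbf{Proof strategy:} Let $\bv_*=\bv_{R_*,0}$ and $\w=\g-\bv_*$. For any other penalty, with residual $\bv$,
\begin{equation}\label{eq:expand}
\E\|\g-\bv\|^2=L_0(R_*)+\E\|\bv-\bv_*\|^2+2\E\ip{\w}{\bv_*}-2\E\ip{\w}{\bv}.
\end{equation}
The error $\w$ contains the shrinkage of the active atoms and the false activations of the others. We choose the weights so that these two effects balance for each atom, which gives $\E\ip{\w}{\bv_*}=0$. We then prove $\E\ip{\w}{\bv}\le0$. A competitor gains from a steep slope along an atom when that atom is inactive, and loses from it when the atom is active. Convexity makes the second slope larger on average. Coherence perturbs this comparison, and we bound the perturbation by a small multiple of the gap in the comparison itself. This is why the result is exact.

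\subsection{Construction of the biases}
We index the $2n$ \emph{signed atoms} by $\alpha\in\{\pm1,\dots,\pm n\}$, with $\bb_{-j}=-\bb_j$. A \emph{support} is a set $S$ of at most $k$ signed atoms that contains no opposite pair. The signal is then $\A\x+\sum_{\alpha\in S}t_\alpha\bb_\alpha$ with $t_\alpha>0$. We call $\alpha$ \emph{free} for $S$ if neither $\alpha$ nor $-\alpha$ lies in $S$, and we write $S\alpha=S\cup\{\alpha\}$.

For $\lambda\in\real^{2n}$, let
\[
F_\lambda(S)=\{\bv\in\col(\A)^\perp:\ \ip{\bb_\alpha}{\bv}=\lambda_\alpha\ (\alpha\in S),\ \ \ip{\bb_\alpha}{\bv}\le\lambda_\alpha\ (\alpha\notin S)\}.
\]
When this set is nonempty, the projection $\bv_*=\Pi_{F_\lambda(S)}(\g)$ has multipliers $z=z(S,\g)$ satisfying
\begin{equation}\label{eq:kkt}
\bP\g-\bv_*=\sum_\alpha z_\alpha\bb_\alpha,\qquad z_\alpha\ge0\ \ (\alpha\notin S),\qquad z_\alpha(\lambda_\alpha-\ip{\bb_\alpha}{\bv_*})=0.
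\end{equation}
The mean false activation and the mean shrinkage are
\[
a(S,\alpha)=\E_\g z_\alpha\quad(\alpha\text{ free}),\qquad \rho(S,\alpha)=-\E_\g z_\alpha\quad(\alpha\in S).
\]

Let $Q$ be the standard Gaussian tail function and $\psi(t)=\int_t^\infty Q=\E(g_1-t)_+$. The usual Mills ratio bounds give
\begin{equation}\label{eq:mills}
t\,\psi(t)\le Q(t)=-\psi'(t)\le3t\,\psi(t)\qquad(t\ge1).
\end{equation}
Define $\lambda_0>0$ by $2n\psi(\lambda_0)=kq\lambda_0$, and put $\Lambda=\sqrt{\log n}$ and $\psi_0=\psi(\lambda_0)$. By (M4), $n$ and $n/k$ are large, $2\le\lambda_0\le C\Lambda$ and $\psi_0\ge q/n$. Also $\lambda_0\sim\sqrt{2\log(n/k)}$ as $n/k\to\infty$. We search for the weights in the box
\[
\mathcal I=\{\lambda\in\real^{2n}:|\lambda_\alpha-\lambda_0|\le\sqrt\eps/\lambda_0\ \ \forall\alpha\}.
\]

\begin{lemma}\label{lem:estimates}
Let $\lambda\in\mathcal I$, let $S$ be a support, and take any measurable choice of multipliers.
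\begin{enumerate}[label=(\roman*)]
\item $F_\lambda(S)$ contains a point at which every constraint $\alpha\notin S$ has slack at least $1$. Moreover $\E_\g\|z\|_\infty^2\le Cn^2$.
\item $a(S,\alpha)=\psi(\lambda_\alpha)(1+O(\eps))$ and $\rho(S,\alpha)=\lambda_\alpha+O(\eps)$.
\item If $|S|<k$, $\beta$ is free for $S$ and $\alpha\ne\pm\beta$, then, wherever these quantities are defined,
\[
|a(S\beta,\alpha)-a(S,\alpha)|\le C\eps\psi_0/k,\qquad|\rho(S\beta,\alpha)-\rho(S,\alpha)|\le C\eps/k.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{1. A strictly feasible point.}
The Gram matrix of $S$ differs from the identity by at most $k\mu\le\frac12$ in each absolute row sum. So there is a point $\bv_S=\sum_{\alpha\in S}r_\alpha\bb_\alpha$ that satisfies the equality constraints, with $|r_\alpha|\le2(\lambda_0+1)$. For free $\alpha$ we have $|\ip{\bb_\alpha}{\bv_S}|\le2k\mu(\lambda_0+1)\le\frac12$, while $\lambda_\alpha\ge\frac32$. The constraints opposite to $S$ have slack at least $3$ throughout $F_\lambda(S)$, so their multipliers vanish. Also $\|\bv_S\|^2\le Ck\Lambda^2\le Cn$.

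Let $X=\|\bP\g-\bv_S\|$. Both $\|\bP\g-\bv_*\|$ and $\|\bv_*-\bv_S\|$ are at most $X$. By \eqref{eq:kkt},
\[
\sum_{\alpha\notin S}z_\alpha\le\ip{\bP\g-\bv_*}{\bv_*-\bv_S}\le X^2 .
\]
Hence $\|\sum_{\alpha\in S}z_\alpha\bb_\alpha\|\le X+X^2$, and $|z_\alpha|\le2(X+X^2)$ on $S$. Since $\bP$ has rank at most $n$, we have $\E X^4\le Cn^2$. This proves (i).

\smallskip\noindent\textbf{2. A good event.}
Put $\gamma=\B^T\g$, $J=\{j:|\gamma_j|>\lambda_0-1/\lambda_0\}$ and $\ell=\lceil C_0k\Lambda^2\rceil$. Let $\mathcal G$ be the event that $\|\gamma\|_\infty\le10\Lambda$ and $|J|\le\ell$.

The covariance of any $\ell$ coordinates of $\gamma$ is within $\tau=\ell\mu$ of the identity in operator norm. Here $\tau\lambda_0^2\le CC_0\eps\le1$. Their joint density is therefore at most $2^\ell$ times that of $N(0,(1+\tau)\I)$. By \eqref{eq:mills}, they all lie in $J$ with probability at most
\[
\big(4Q(\lambda_0-2/\lambda_0)\big)^\ell\le(C\lambda_0\psi_0)^\ell\le(Ck\Lambda^2/n)^\ell .
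\]
A union bound gives $\Pr(|J|\ge\ell)\le(Cek\Lambda^2/\ell)^\ell\le n^{-40}$ for a large constant $C_0$. We fix $C_0$ first and $c_q$ afterwards. It follows that $\Pr(\mathcal G^c)\le n^{-30}$. By (i) and Cauchy--Schwarz, $\mathcal G^c$ contributes $O(n^{-14})$ to each expectation below.

\smallskip\noindent\textbf{3. The multipliers on $\mathcal G$.}
Let $\G=\B^T\B$, $\zeta_j=z_j-z_{-j}$ and $\chi=\gamma-(\G-\I)\zeta$. Extend $\gamma$ and $\chi$ to signed atoms as odd functions. For $\bv=\bP\g-\B\zeta$ we have $\ip{\bb_j}{\bv}=\chi_j-\zeta_j$. So feasibility together with \eqref{eq:kkt} is equivalent to
\begin{equation}\label{eq:fixed}
z_\alpha=\chi_\alpha-\lambda_\alpha,\ \ z_{-\alpha}=0\quad(\alpha\in S),\qquad z_\alpha=(\chi_\alpha-\lambda_\alpha)_+\quad(\alpha\text{ free}).
\end{equation}
This is a fixed point equation $\zeta=\Psi_S(\gamma-(\G-\I)\zeta)$, where $\Psi_S$ acts coordinatewise by 1-Lipschitz functions.

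Let $U$ consist of $J$ and the indices of $S$, so $|U|\le\ell+k$. Consider vectors $\zeta$ supported on $U$ with $\|\zeta\|_\infty\le10\Lambda+\lambda_0+2$. On $\mathcal G$ they satisfy
\begin{equation}\label{eq:field}
\|\chi-\gamma\|_\infty\le C\mu k\Lambda^3\le C\eps/\lambda_0.
\end{equation}
Thus $|\chi_j|<\lambda_0-\sqrt\eps/\lambda_0$ for $j\notin U$, and the fixed point map preserves this set of vectors. It contracts the $\ell_1$ distance by the factor $(\ell+k)\mu\le\frac12$, so it has a fixed point there. The constraints outside $U$ are strict, and the atoms in $U$ are linearly independent. Hence this fixed point gives the only multipliers.

Now compare the solution $\zeta$ for $S$ with the solution $\zeta'$ for $S\beta$. Together they occupy at most $\ell+k$ coordinates, and $\Psi_S$ and $\Psi_{S\beta}$ differ in one coordinate. So $\|\zeta-\zeta'\|_1\le C\Lambda+\frac12\|\zeta-\zeta'\|_1$, and therefore
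\begin{equation}\label{eq:field2}
\|\chi-\chi'\|_\infty\le C\mu\Lambda .
\end{equation}

\noindent\textbf{4. Expectations.}
Equations \eqref{eq:fixed} and \eqref{eq:field} give $\rho=\lambda_\alpha+O(\eps)$. They also place $a$ between the two values $\psi(\lambda_\alpha\pm C\eps/\lambda_0)$, up to $O(n^{-14})$. With \eqref{eq:mills} this proves (ii).

By \eqref{eq:field2}, adding $\beta$ changes $z_\alpha$ by at most $C\mu\Lambda$ on $\mathcal G$. For free $\alpha$, both multipliers vanish on $\mathcal G$ unless $|\alpha|\in J$, and $\Pr(|\alpha|\in J)\le C\lambda_0\psi_0$. Since $\mu\Lambda\lambda_0\le C\eps/k$ and $n^{-14}\le C\eps\psi_0/k$, this proves (iii).
\end{proof}

It is convenient to generate the support from $k$ slots. Draw signed atoms $\alpha_0,\alpha_1,\dots,\alpha_k$ uniformly, subject to having distinct indices. Draw independent $\mathrm{Bernoulli}(q)$ switches $\xi_1,\dots,\xi_k$. Put
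\[
S=\{\alpha_i:\ 1\le i\le k,\ \xi_i=1\},\qquad T=S\setminus\{\alpha_1\}.
\]
Then $S$ has the law in (M3). Given $S$, the atom $\alpha_0$ is uniform among the $2(n-|S|)$ free atoms. Given $T$, the atoms $\alpha_0$ and $\alpha_1$ are exchangeable. Define
\[
\tilde a=\frac{2(n-|S|)}{kq}\,a(S,\alpha_0),\qquad\tilde\rho=\rho(T\alpha_0,\alpha_0),\qquad\Delta=\tilde a-\tilde\rho .
\]
Summing separately over free and active atoms gives, for any function $M$,
\begin{equation}\label{eq:slots}
\E\sum_\alpha z_\alpha M(S,\alpha)=kq\,\E\big[\tilde a\,M(S,\alpha_0)-\tilde\rho\,M(T\alpha_0,\alpha_0)\big].
\end{equation}
By Lemma~\ref{lem:estimates}(ii) and $k/n\le\eps$,
\begin{equation}\label{eq:tilde}
\tilde a=\lambda_0\,\frac{\psi(\lambda_{\alpha_0})}{\psi_0}\,(1+O(\eps)),\qquad\tilde\rho=\lambda_{\alpha_0}+O(\eps).
\end{equation}

\begin{lemma}\label{lem:balance}
There are $\lambda\in\mathcal I$ with $\lambda_\alpha=\lambda_{-\alpha}$ and a measurable choice of multipliers such that $\E z_\alpha=0$ for every $\alpha$. For this choice, $\E[\Delta\mid\alpha_0]=0$.
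\end{lemma}

\begin{proof}
The function $\lambda\mapsto\E\dist^2(\g,F_\lambda(S))$ is convex. The construction of $\bv_S$ shows that it is finite near $\mathcal I$. It is invariant under exchanging $\lambda_\alpha$ with $\lambda_{-\alpha}$ for all $\alpha$ at once. So it has a symmetric minimizer over $\mathcal I$. By (F2) and (F3), the subgradient in the optimality condition equals $-2\E z$ for some choice of multipliers. Thus $\E z_\alpha=0$ if $\lambda_\alpha$ is interior, $\E z_\alpha\ge0$ at the upper endpoint, and $\E z_\alpha\le0$ at the lower endpoint.

By \eqref{eq:slots}, $\E z_\alpha=\frac{kq}{2n}\E[\Delta\mid\alpha_0=\alpha]$. At the upper endpoint, \eqref{eq:mills} gives $\psi(\lambda_\alpha)/\psi_0\le e^{-\sqrt\eps}$, so $\Delta<0$ by \eqref{eq:tilde}. At the lower endpoint, $\psi(\lambda_\alpha)/\psi_0\ge e^{\sqrt\eps/2}$, so $\Delta>0$. Both contradict optimality, so every coordinate is interior.
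\end{proof}

From now on we use these multipliers, and we use these weights in \eqref{eq:star}. Since $F_\lambda(S)$ is nonempty, it is the face of $K_*$ that maximizes $\ip{\cdot}{\s}$. So $\partial R_*(\s)=F_\lambda(S)$ and $\bv_*=\bv_{R_*,0}$. We write $L_*=L_0(R_*)$.

\subsection{Optimality among all convex penalties}

The following covariance bound is a standard use of a contracting coupling (compare \cite{chatterjee}).

\begin{lemma}\label{lem:cov}
For any function $M$ of a support and a free atom,
\[
\big|\E[\Delta\,M(S,\alpha_0)]\big|\le C\eps\lambda_0\,\E|M(S,\alpha_0)-M(T,\alpha_0)|.
\]
\end{lemma}

\begin{proof}
Condition on $\alpha_0$, and let $\omega=(\alpha_i,\xi_i)_{i=1}^k$. Let $\mathcal P$ be the reversible Markov kernel that resamples one uniformly chosen slot from its conditional law.

Take two configurations that differ in $r$ slots, and resample the same slot in both. Each has $n-k$ available indices, and at most $r$ of these are unavailable to the other. So the new values can be coupled to agree with probability at least $1-r/(n-k)$. The expected Hamming distance becomes at most $r-r/k+r/(n-k)\le(1-\frac1{2k})r$.

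The supports of these two configurations are connected by at most $2r$ deletions and insertions through their intersection. By Lemma~\ref{lem:estimates}(iii), and because $1/n\le\eps/k$, the function $\Delta$ is Lipschitz in Hamming distance with constant $C\eps\lambda_0/k$. It has mean zero by Lemma~\ref{lem:balance}. Therefore $\phi=\sum_{t\ge0}\mathcal P^t\Delta$ converges, is $C\eps\lambda_0$-Lipschitz, and satisfies $\phi-\mathcal P\phi=\Delta$.

Let $\omega'$ be one step from $\omega$, with support $S'$. Reversibility gives
\[
\E[\Delta\,M(S,\alpha_0)]=\tfrac12\,\E\big[(\phi(\omega)-\phi(\omega'))(M(S,\alpha_0)-M(S',\alpha_0))\big].
\]
Switching off the resampled slot turns $S$ and $S'$ into the same support. By the triangle inequality and exchangeability of the slots, $\E|M(S,\alpha_0)-M(S',\alpha_0)|\le2\E|M(S,\alpha_0)-M(T,\alpha_0)|$. The claim follows.
\end{proof}

\begin{theorem}\label{thm:main}
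Assume (M1)--(M4). There are weights with $|\lambda_j-\lambda_0|\le\sqrt\eps/\lambda_0$ such that every penalty $R$ with $L_0(R)<\infty$ satisfies
\begin{equation}\label{eq:main}
L_0(R)\ \ge\ L_0(R_*)+\E\|\bv_{R,0}-\bv_*\|^2 .
\end{equation}
A penalty $R$ minimizes $L_0$ if and only if there is a constant $c$ such that $R\ge R_*+c$ everywhere and $R(\s)=R_*(\s)+c$ almost surely. Among the support functions of symmetric closed convex sets, $R_*$ is the only minimizer.
\end{theorem}

\begin{proof}
Write $\bv=\bv(\s,\g)=\bv_{R,0}$, which is square integrable. By \eqref{eq:kkt} and Lemma~\ref{lem:balance}, $\E\ip{\w}{\bv_*}=\sum_\alpha\lambda_\alpha\E z_\alpha=0$. By \eqref{eq:expand}, inequality \eqref{eq:main} will follow from $\E\ip{\w}{\bv}\le0$, where $\w=(\I-\bP)\g+\sum_\alpha z_\alpha\bb_\alpha$.

\smallskip\noindent\textbf{1. Average slopes.}
A convex function of one variable has more than one subgradient at only countably many points. Apply this along lines parallel to an active atom, and along lines parallel to a column of $\A$. By (M2), (M3) and Fubini's theorem, almost surely
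\begin{equation}\label{eq:flat}
\ip{\e}{\cdot}\ \text{is constant on }\partial R(\s)\quad\text{for all }\e\in\col(\A)\cup\{\bb_\alpha:\alpha\in S\}.
\end{equation}
In particular $(\I-\bP)\bv$ is a function of $\s$, so $\E\ip{(\I-\bP)\g}{\bv}=0$. Define
\[
M(S,\alpha)=\E[\ip{\bb_\alpha}{\bv}\mid S]\quad(\alpha\in S),\qquad
M(S,\alpha)=\frac{\E[z_\alpha\ip{\bb_\alpha}{\bv}\mid S]}{a(S,\alpha)}\quad(\alpha\text{ free}).
\]
For $\alpha\in S$, the quantity $\ip{\bb_\alpha}{\bv}$ is a function of $\s$, whereas $z_\alpha$ is a function of $(S,\g)$. They are independent given $S$. Hence \eqref{eq:slots} gives
\begin{equation}\label{eq:pairing}
\frac{\E\ip{\w}{\bv}}{kq}=\E[\Delta\,M(S,\alpha_0)]+\E[\tilde\rho\,Y],\qquad Y=M(S,\alpha_0)-M(T\alpha_0,\alpha_0).
\end{equation}

\noindent\textbf{2. Three consequences of convexity.}
Fix a support $T$ with $|T|<k$, and free atoms $\alpha\neq\pm\beta$. Define
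\[
\kappa_\alpha=M(T\alpha,\alpha)-M(T,\alpha),\qquad X_{\alpha\beta}=M(T\beta,\alpha)-M(T\alpha,\alpha),\qquad\Gamma=-X_{\alpha\beta}-X_{\beta\alpha}.
\]
We claim that
\begin{equation}\label{eq:three}
\kappa_\alpha\ge0,\qquad\Gamma\ge0,\qquad X_{\alpha\beta}\le\kappa_\beta .
\end{equation}
Draw a signal $\s_0$ with support $T$ and one further independent magnitude $t$. Then $\s_\alpha=\s_0+t\bb_\alpha$ and $\s_\beta=\s_0+t\bb_\beta$ have the laws of the signal given $T\alpha$ and $T\beta$. Let $\bv_0,\bv_\alpha,\bv_\beta$ be any subgradients of $R$ at these three points. Add the subgradient inequalities around the cycles $(\s_0,\s_\alpha)$, $(\s_\alpha,\s_\beta)$ and $(\s_0,\s_\beta,\s_\alpha)$, and divide by $t$. This gives
\[
\ip{\bb_\alpha}{\bv_\alpha-\bv_0}\ge0,\qquad
\ip{\bb_\alpha-\bb_\beta}{\bv_\alpha-\bv_\beta}\ge0,\qquad
\ip{\bb_\alpha}{\bv_\beta-\bv_\alpha}\le\ip{\bb_\beta}{\bv_\beta-\bv_0}.
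\]
In each of these inequalities, each subgradient is paired with at most one atom that is free at its point. If the point has support $S'$ and that atom is $\alpha'$, take the subgradient to be $\bv(\cdot,\g')$. Here $\g'$ is independent of the signals and has density $z_{\alpha'}(S',\cdot)/a(S',\alpha')$ with respect to the Gaussian law. If there is no such atom, take $\g'$ Gaussian. The pairing with $\bb_{\alpha'}$ then has mean $M(S',\alpha')$. By \eqref{eq:flat}, the pairings with active atoms do not depend on this choice. Taking expectations proves \eqref{eq:three}.

Applying the last inequality of \eqref{eq:three} also with $\alpha$ and $\beta$ exchanged gives $-\Gamma-\kappa_\alpha\le X_{\alpha\beta}\le\kappa_\beta$. Since $M(T\beta,\alpha)-M(T,\alpha)=X_{\alpha\beta}+\kappa_\alpha$, we obtain
\begin{equation}\label{eq:twosided}
|X_{\alpha\beta}|\le\Gamma+\kappa_\alpha+\kappa_\beta,\qquad|M(T\beta,\alpha)-M(T,\alpha)|\le\Gamma+\kappa_\alpha+\kappa_\beta .
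\end{equation}

\noindent\textbf{3. Absorbing the perturbation.}
Now let $T$ be random as in the slot construction, with $\alpha=\alpha_0$ and $\beta=\alpha_1$. Put
\[
\Xi=(1-q)\,\E\kappa_\alpha+\tfrac q2\,\E\Gamma\ \ge0 .
\]
If $\xi_1=0$, then $S=T$ and $Y=-\kappa_\alpha$. If $\xi_1=1$, then $S=T\beta$ and $Y=X_{\alpha\beta}$. Exchangeability of $\alpha$ and $\beta$ gives $\E Y=-\Xi$. Since $0<q<1$, \eqref{eq:twosided} gives
\[
\E|Y|\le C\,\Xi,\qquad\E|M(S,\alpha_0)-M(T,\alpha_0)|\le C\,\Xi .
\]
By \eqref{eq:tilde}, $\tilde\rho=\lambda_0(1+O(\sqrt\eps))$. Substituting this and Lemma~\ref{lem:cov} into \eqref{eq:pairing} yields
\[
\frac{\E\ip{\w}{\bv}}{kq}\le\lambda_0\,\Xi\,\big(C\eps-1+C\sqrt\eps\big)\le0 .
\]
This proves \eqref{eq:main}.

\smallskip\noindent\textbf{4. The minimizers.}
If $L_0(R)=L_*$, then $\bv_*\in\partial R(\s)$ almost surely. Given $S$, the law of $\bv_*$ has support $F_\lambda(S)$. Since subdifferentials are closed, $F_\lambda(S)\subset\partial R(\s)$ almost surely.

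The empty support has positive probability, so $K_*\subset\partial R(\A\x)$ for almost every $\x$. As $0\in K_*$, the value $R(\A\x)$ is the minimum $c$ of $R$. The subgradient inequality at $\A\x$ gives $R\ge c+R_*$ everywhere. The subgradient inequality at $\s$ gives $c=R(\A\x)\ge R(\s)-\ip{\bv_*}{\B\bu}=R(\s)-R_*(\s)$. So $R(\s)=R_*(\s)+c$ almost surely. Conversely, these two properties imply $\partial R_*(\s)\subset\partial R(\s)$, and hence $L_0(R)\le L_*$.

Finally, let a minimizer $R$ be the support function of a symmetric set. Then $c=0$. The zero set of $R$ is a subspace that contains $\A\x$ almost surely, so it contains $\col(\A)$. Supports of size one then give $R(\bb_j)=\lambda_j$. By subadditivity $R\le R_*$, so $R=R_*$.
\end{proof}

\subsection{The three groups of units}

\begin{theorem}\label{thm:groups}
Assume (M1)--(M4). A network $(\D,\theta)$ of any width has $L_0\ge L_*$. Equality holds if and only if all of the following are true.
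\begin{enumerate}[label=(\roman*)]
\item \emph{Dense units.} The atoms with $\theta_l=0$ span exactly $\col(\A)$.
\item \emph{Sparse units.} For each $j$ there is a unit with $\theta_l>0$ and $\bP\bd_l/\theta_l=\pm\bb_j/\lambda_j$.
\item \emph{Other units.} Every unit satisfies $\theta_l\ge R_*(\bd_l)$.
\end{enumerate}
In that case, a unit with $\theta_l>R_*(\bd_l)$ has zero code for every input. Keeping a basis from (i) and one unit for each $j$ from (ii), and deleting all the rest, leaves the output unchanged for every input.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, $L_0\ge L_*$, with equality exactly when $K=K_*$. Conditions (i) and (ii) imply $K\subset K_*$, and (iii) says that $K_*\subset K$.

Conversely, suppose $K=K_*$. Then (iii) holds. The linear span of $K$ is the orthogonal complement of the zero-bias atoms, and that of $K_*$ is $\col(\A)^\perp$. This gives (i). By Lemma~\ref{lem:estimates}(i) for $S=\{j\}$, the constraint $\ip{\bb_j}{\bv}\le\lambda_j$ defines a facet of $K_*$ within $\col(\A)^\perp$. Every finite description of a full-dimensional polytope by inequalities includes each facet, up to positive scaling. This gives (ii).

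If $\theta_l>R_*(\bd_l)$, then constraint $l$ is never tight on $K$, so $c_l=0$. The deletion does not change $K$, which determines the output.
\end{proof}

So the smallest width that attains $L_*$ is $p+n$. At that width the optimal network is the true model, up to order, signs, a change of basis of $\col(\A)$, and the addition of dense components to the sparse atoms. None of these operations changes the denoiser. Extra width gives no benefit and creates no other optimal denoiser.

\subsection{Training at a fixed noise level}

We now allow $\sigma>0$. We also allow the sparse atoms to have components in $\col(\A)$. The signal becomes
\[
\s_\bH=\A\x+(\B+\bH)\bu,\qquad\col(\bH)\subset\col(\A),
\]
where $\A,\B,\x,\bu$ still satisfy (M1)--(M4). We write $L_{\sigma,\bH}$ for the risk. Since $R_*$ is invariant along $\col(\A)$, \eqref{eq:sup} gives $L_{\sigma,\bH}(R_*)\le L_{0,\bH}(R_*)=L_*$. Thus a global minimizer over any class that contains $R_*$ has risk at most $L_*$. Networks of a given width $N\ge p+n$ form such a class.

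\begin{lemma}\label{lem:stable}
Let $\sigma_i\ge0$, $\sigma_i\to0$ and $\bH_i\to0$. Let $R_i$ be penalties with $\limsup_iL_{\sigma_i,\bH_i}(R_i)\le L_*$. Then their residuals $\bv_i$ converge to $\bv_*$ in $L^2$. If $R_i=R_{K_i}$ come from networks, of any widths, then $K_i\to K_*$ in Hausdorff distance.
\end{lemma}

\begin{proof}
It suffices to prove both claims along a subsequence of any given subsequence. Put $\bp_i=\s_{\bH_i}+\sigma_i(\g-\bv_i)$. By \eqref{eq:residual},
\begin{equation}\label{eq:graph}
\prox_{R_i}(\bp_i+\bv_i)=\bp_i .
\end{equation}
By Fatou's lemma, there is an outcome for which $\bv_i$, and hence $\bp_i$, is bounded along a subsequence. By Arzel\`a--Ascoli and (F1), we may therefore assume that $\prox_{R_i}\to\prox_R$ locally uniformly for some penalty $R$.

For almost every outcome, \eqref{eq:graph} shows that each cluster point of $\bv_i$ lies in $\partial R(\s)$. Hence $\liminf\|\g-\bv_i\|\ge\dist(\g,\partial R(\s))$. Fatou's lemma gives $L_0(R)\le L_*$. By Theorem~\ref{thm:main}, $R$ is a minimizer and $\Pi_{\partial R(\s)}(\g)=\bv_*$.

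The nonnegative variables $\|\g-\bv_i\|^2$ have lower limit at least $\|\g-\bv_*\|^2$, and their means converge to its mean. So they converge to it in $L^1$, and almost surely along a subsequence. Each cluster point of $\bv_i$ is then the nearest point of $\partial R(\s)$ to $\g$. Thus $\bv_i\to\bv_*$ almost surely. Together with convergence of the $L^2$ norms of $\g-\bv_i$, this gives convergence in $L^2$.

For networks, $\Pi_{K_i}=\I-\prox_{R_i}$ converges locally uniformly. Its limit takes values in the symmetric closed convex set $K=\{\bv:\dist(\bv,K_i)\to0\}$. Passing to the limit in the variational inequality for a projection shows that the limit is $\Pi_K$. So $R_K$ is a minimizer, and $K=K_*$ by Theorem~\ref{thm:main}. Now $\dist(\cdot,K_i)\to\dist(\cdot,K_*)$ locally uniformly. Since $K_*$ is compact and each $K_i$ is convex and contains $0$, this implies Hausdorff convergence.
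\end{proof}

\begin{theorem}\label{thm:noise}
Assume (M1)--(M4), and let $\eta\in(0,1)$. There is $\delta>0$, depending only on $\eta$ and the model, with the following property. Suppose that $0<\sigma\le\delta$, $\|\bH\|\le\delta$ and $L_{\sigma,\bH}(R)\le L_*+\delta$. Then
\[
\E\|\prox_{\sigma R}(\y)-\prox_{\sigma R_*}(\y)\|^2\le\eta\sigma^2 .
\]
If $R$ comes from a network of any width, then also:
\begin{enumerate}[label=(\roman*)]
\item Every unit has $\theta_l\ge R_*(\bd_l)-\eta$. A unit with $\theta_l>R_*(\bd_l)+\eta$ has zero code for every input.
\item The atoms with $\theta_l\le\sqrt\eta$ lie within $2\sqrt\eta$ of $\col(\A)$, and every unit vector of $\col(\A)$ lies within $\sqrt\eta$ of their span.
\end{enumerate}
Finally, consider networks of one fixed width with $\sigma_i\to0$, $\bH_i\to0$ and $\limsup L_{\sigma_i,\bH_i}\le L_*$. Suppose their codes \eqref{eq:network} are bounded in probability. Then every limit point of $(\D_i,\theta_i)$, with infinite biases allowed and those units discarded, satisfies (i)--(iii) of Theorem~\ref{thm:groups}.
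\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:stable} to a supposed sequence of counterexamples, and also to the constant sequence $R_*$. For small $\delta$, this gives the displayed bound and shows that $K$ is within Hausdorff distance $\eta$ of $K_*$. So $|R_K-R_*|\le\eta$ on unit vectors. Claim (i) follows because $R_K(\bd_l)\le\theta_l$, and because unit $l$ is inactive when this inequality is strict.

Since every $\lambda_j\ge1$, the set $K_*$ contains the unit ball of $\col(\A)^\perp$. Hence $\|\bP\bd_l\|\le R_*(\bd_l)\le\theta_l+\eta$, which is the first half of (ii). A unit vector $\e\in\col(\A)$ has $R_K(\e)\le\eta$. So $\e=\D\bc$ for some $\bc$ with $\sum_l\theta_l|c_l|\le\eta$. The terms with $\theta_l>\sqrt\eta$ have total norm at most $\sqrt\eta$, which is the second half.

For the last claim, let $(\D,\theta)$ be a limit point and let $K$ be its set. By (i), $K\supset K_*$. Pass to a subsequence along which the parameters converge and $\bv_i\to\bv_*$ almost surely. The codes $\bc_i$ then satisfy
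\[
\D_i\bc_i\to\s,\qquad\sum_l\theta_{i,l}|c_{i,l}|=\ip{\bv_i}{\D_i\bc_i}\to\ip{\bv_*}{\s}=R_*(\s).
\]
Boundedness in probability gives $\liminf\|\bc_i\|<\infty$ almost surely. A cluster point $\bc$ vanishes on the units with infinite bias. It satisfies $\D\bc=\s$ and $\sum_l\theta_l|c_l|\le R_*(\s)$. So $R_K\ge R_*$ everywhere, with equality at $\s$ almost surely. Theorems~\ref{thm:main} and~\ref{thm:groups} now apply.
\end{proof}

\begin{remark}
For $p\ge1$, the last claim needs some condition such as bounded codes. Take an optimal network of width $p+n$ and a nonzero $\e\in\col(\A)$. Replace the atom $\bb_1$ by the normalization of $\bb_1+t\e$, and rescale its bias accordingly. The set $K$ does not change. As $t\to\infty$ the codes diverge, and $\bb_1$ disappears from the limit of the parameters.
\end{remark}

\subsection{Implicit and explicit dense parts}

The authors of \cite{tasissa} argue for building the dense part into the architecture. The next theorem shows a precise benefit of doing so. It also shows that the orthogonality in (M1) cannot be dropped from Theorem~\ref{thm:groups}.

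\begin{theorem}\label{thm:leak}
Assume (M1)--(M4) and $p\ge1$, and let the signal be $\s_\bH$.
\begin{enumerate}[label=(\alph*)]
\item There is $h_0>0$, depending on the model, such that the following holds whenever $\|\bH\|\le h_0$. Among networks of any width with at least $p$ linearly independent zero-bias atoms, the minimizers of $L_{0,\bH}$ are exactly the networks described in Theorem~\ref{thm:groups}.
\item Suppose $\x$ is a centered Gaussian vector, the first column of $\bH$ is any $\bh\ne0$, and the other columns vanish. Then some network has $L_{0,\bH}<L_*$. Consequently, when all biases are free, no network whose zero-bias atoms span $\col(\A)$ is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Z$ denote the span of the zero-bias atoms. If $Z=\col(\A)$, the penalty is invariant along $\col(\A)$. In that case $L_{0,\bH}=L_{0}\ge L_*$, and Theorem~\ref{thm:groups} describes the equality case.

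(a) It remains to show that, for small $\bH$, the conditions $\dim Z\ge p$ and $L_{0,\bH}\le L_*$ force $Z=\col(\A)$. Otherwise there are $\bH_i\to0$ and networks with risk at most $L_*$ and $Z_i\not\subset\col(\A)$. Choose unit vectors $\e_i\in(Z_i+\col(\A))\cap\col(\A)^\perp$, and assume $\e_i\to\e$.

The residual $\bv_i$ is orthogonal to $Z_i$. By the argument for \eqref{eq:flat}, its component in $\col(\A)$ is a function of $(\x,\bu)$. So $\ip{\e_i}{\bv_i}$ is a function of $(\x,\bu)$. By Lemma~\ref{lem:stable}, the same is true of $\ip{\e}{\bv_*}$. But on the event $\bu=0$ we have $\bv_*=\Pi_{K_*}(\g)$, and $K_*$ has interior in $\col(\A)^\perp$. So $\ip{\e}{\bv_*}$ has positive conditional variance there, which is a contradiction.

(b) For $\eta,\tau>0$, put $\e=\bh-\eta\bb_1$ and $R=R_*+\tau|\ip{\e}{\cdot}|$. This is the support function of a symmetric polytope, so it comes from a network. Let $\omega_\eta=\sgn\ip{\e}{\s_\bH}$. Then $\bv_*+\tau\omega_\eta\e\in\partial R(\s_\bH)$. Since $\g$ is independent of $\omega_\eta$ and $\bv_*\perp\bh$,
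\[
L_{0,\bH}(R)\le\E\|\g-\bv_*-\tau\omega_\eta\e\|^2\le L_*-2\tau\eta\,\E[\omega_\eta\ip{\bb_1}{\bv_*}]+\tau^2\|\e\|^2 .
\]
As $\eta\to0$, the sign $\omega_\eta$ converges almost surely to $\omega_0=\sgn(\ip{\bh}{\A\x}+\|\bh\|^2u_1)$. On the event $u_1=0$, this sign is symmetric and independent of $\bv_*$. On the event $u_1\ne0$, we have $\ip{\bb_1}{\bv_*}=\lambda_1\sgn(u_1)$. By bounded convergence,
\[
\E[\omega_\eta\ip{\bb_1}{\bv_*}]\ \longrightarrow\ \lambda_1\Pr\big(|\ip{\bh}{\A\x}|<\|\bh\|^2|u_1|\big)>0 .
\]
Choosing first $\eta$ and then $\tau$ small gives $L_{0,\bH}(R)<L_*$.
\end{proof}

The gain in (b) has a simple source. The dense coordinates carry some information about the sign of $u_1$, and a network with free biases can use it to offset the shrinkage of that coefficient. Theorem~\ref{thm:noise} shows that the resulting departure from the dense and sparse model vanishes as $\bH\to0$.

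\section{Conclusions}\label{sec:conclusion}

Under (M1)--(M4), the dense and sparse penalty is the essentially unique convex minimizer of the low-noise denoising risk. Every optimal network contains the true dense subspace and the true overcomplete dictionary, although the loss mentions neither sparsity nor their sizes. This gives a proof, in a random model, of the phenomenon reported in \cite{tasissa}.

Several questions remain. Our results describe global and near-global minimizers with a converged encoder, and say nothing about gradient descent or a fixed number of unrolled layers. The thresholds $\delta$ and $h_0$ come from compactness and are not explicit. We do not know whether exact optimality extends to sparsity proportional to the dimension, or to the coherent convolutional dictionaries used for natural images.

\end{document}
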